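\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\title{Two Atoms Can Stall Weighted Kernel Herding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how slowly weighted kernel herding (WKH) can converge when the target measure has finitely many atoms, all of them available as samples. For every Mat\'ern kernel of smoothness $\nu>1$ on $\R^d$, $d\ge2$, and every two-atom target with unequal masses, we construct a compact candidate set on which the squared maximum mean discrepancy is at least $n^{-(2\nu+d)/(d-1)-o(1)}$ for infinitely many $n$. The known upper bound for arbitrary targets is of order $n^{-(2\nu+d)/d}$. For the Gaussian kernel, the worst case for two atoms is $\exp(-\Theta(n^{1/d}\log n))$, the same as for arbitrary targets. Sequential Bayesian quadrature solves these instances exactly in two steps. Finally, for a classical radial kernel on a full ball, convergence is slower than geometric for every finitely atomic target supported within half the radius, other than a point mass.
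\end{abstract}

\section{Introduction}

Kernel-based sampling algorithms replace a probability measure $\pi$ by a short list of weighted points, so that
\[
\int f\,d\pi\approx\sum_{i=1}^n w_if(x_i)
\]
for all $f$ in a reproducing kernel Hilbert space (RKHS). Weighted kernel herding (WKH) and sequential Bayesian quadrature (SBQ) draw the points greedily from a candidate set $\cX$ and refit the weights at each step. For a diffuse target, their speed is limited by the accuracy of the best $n$-point rule. A target with $r$ atoms has no such limit, because $r$ points integrate it exactly.

\citet{KHM} call such targets \emph{realizable}. They bound the squared error of both algorithms by $\exp(-n/(r\kappa))$ times its initial value. Here $\kappa$ is a condition number, which they relate to the kernel matrix of the atoms and the selected points. They list normalized radial kernels on compact sets among those meeting their assumptions. \citet{DM} point out that $\kappa$ typically grows with $n$, so that the bound need not decay. This leaves open whether the algorithm itself is fast: for a fixed standard kernel, does realizability give a geometric rate?

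For WKH we show that it does not. With only two atoms, the worst case is already close to the worst case over all probability measures.

\subsection{Contributions}
\begin{itemize}
\item A \emph{polynomial} lower bound for two-atom targets and Mat\'ern kernels. Its exponent is within a factor $d/(d-1)$ of the one guaranteed for all targets (Theorem~\ref{thm:matern}).
\item The worst-case rate for two-atom targets and the Gaussian kernel, up to an absolute constant in the exponent (Theorem~\ref{thm:gauss}).
\item A separation between WKH and SBQ: on the instances of both theorems, SBQ is exact after two steps.
\item Matching subgeometric bounds for a Bessel kernel on a full ball, in which neither the candidates nor the target need to be tuned (Theorem~\ref{thm:ball}).
\end{itemize}

\subsection{Notation}
The kernel $k$ is defined on $\R^d$ and satisfies $k(x,x)=1$. Its RKHS is $\cH$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and feature map $\phi(x)=k(\cdot,x)$. For $A\subset\R^d$, let $P_A$ be the orthogonal projection onto the closed span of $\phi(A)$. Then $Q_A=I-P_A$ projects onto the functions that vanish on $A$. The unit sphere $\Sph$ carries the uniform probability measure $d\theta$. The positive constants $c,C$ may change from line to line and never depend on $n$.

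\section{Background}

\paragraph{Maximum Mean Discrepancy (MMD).} Let $\mu=\int\phi\,d\pi$. With optimal real weights, a finite set $S$ has squared MMD
\[
g(S)=\min_w\Big\|\mu-\sum_{x\in S}w_x\phi(x)\Big\|^2=\|\rho_S\|^2,\qquad \rho_S:=Q_S\mu .
\]
The residual $\rho_S$ vanishes on $S$, and $g(S)=\int\rho_S\,d\pi$.

\paragraph{Weighted Kernel Herding.} Starting from $S_0=\emptyset$, WKH sets $S_{n+1}=S_n\cup\{x_{n+1}\}$, where
\begin{equation}\label{eq:wkh}
x_{n+1}\in\argmax_{x\in\cX}|\rho_{S_n}(x)| .
\end{equation}
We write $g_n=g(S_n)$. All our statements hold however ties are broken. Rule \eqref{eq:wkh} is also called orthogonal matching pursuit or $f$-greedy interpolation. It is the rule used in the analysis of \citet{KHM}, which bounds the gain of a step by squared residuals at the atoms. Their description can also be read as the \emph{one-sided rule}, which maximizes $\rho_{S_n}$ itself. Theorems~\ref{thm:matern} and~\ref{thm:gauss} concern \eqref{eq:wkh}, and Theorem~\ref{thm:ball} covers both rules. SBQ instead chooses $x\in\cX$ to minimize $g(S_n\cup\{x\})$ \citep{HD}.

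\paragraph{Kernels.} The Mat\'ern kernel of smoothness $\nu$ has $\cH=H^\tau(\R^d)$ with $\tau=\nu+d/2$, and its norm is given by a radial Fourier weight \citep{Wen}. The kernel is positive, has a strictly negative radial derivative at positive distances, and is real analytic for $x\ne y$. The Gaussian kernel is $\exp(-|x-y|^2/2)$. Length scales are arbitrary in both cases, since they can be absorbed into the target. For the Gaussian kernel, and for Mat\'ern kernels with $\nu>1$, the spectral density has a finite second moment. Hence $\phi:\R^d\to\cH$ is Lipschitz and continuously differentiable.

\section{Related Works}

\citet{SX} and \citet{LS} bound the error of orthogonal matching pursuit by entropy numbers, and \citet{SWH} apply this to greedy kernel interpolation. For Mat\'ern kernels, \citet[Theorem~9 and Section~4.3]{KS} obtain
\begin{equation}\label{eq:known}
g_n\le Cn^{-2\tau/d}
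\end{equation}
for every probability measure on a compact subset $\cX$ of a fixed ball. The usual examples showing that such rates are sharp use targets that no $n$-point rule approximates better. They do not apply to realizable targets.

For sparse targets, fast convergence holds under restricted isometry \citep{Zha}, a property that fails when candidates accumulate. \citet{EGSH} prove recovery in $r$ steps for a class of nondifferentiable kernels on the line, including the Laplace kernel. They also observe that with Gaussian features the first selection can miss both atoms of a two-atom target. That observation rules out recovery in two steps but gives no lower bound on the rate. The closest antecedent of our question is an example of \citet{DT}. They build an abstract dictionary in which the pure greedy algorithm is polynomially slow on a sum of two elements. In our setting the dictionary must consist of translates of a prescribed kernel in a fixed dimension.

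Our proofs borrow several classical devices: bump functions and squared polynomials from lower bounds for quadrature, the gliding hump construction, and the box theorem of \citet{Erd}. Our upper bounds use the determinant argument of \citet{LS}.

\section{Convergence Results}

A point mass in $\cX$ is recovered in one step, so the first case of interest has two atoms.

\begin{assumption}[Two atoms]\label{as:two}
The dimension is $d\ge2$, and $\pi$ has exactly two atoms, with unequal masses.
\end{assumption}

Fix a closed ball $\cB$ with both atoms in its interior. Call $\cX$ \emph{admissible} if it is a compact subset of $\cB$ that contains both atoms. On every admissible set, the realizability assumption of \citet{KHM} holds with $r=2$.

\begin{theorem}[Mat\'ern kernels]\label{thm:matern}
Let Assumption~\ref{as:two} hold, and let $k$ be a Mat\'ern kernel with $\nu>1$.
\begin{enumerate}
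\item[(a)] For each $\gamma>\tau/(d-1)$ and all large $n$, there is a finite admissible set on which $g_n\ge n^{-2\gamma}$.
\item[(b)] There is a single admissible set, consisting of a convergent sequence and its limit, on which for each $\gamma>\tau/(d-1)$ we have $g_n\ge n^{-2\gamma}$ for infinitely many $n$.
\end{enumerate}
On all these sets, SBQ has zero error after two steps.
\end{theorem}

Compared with \eqref{eq:known}, realizability can at best replace $d$ by $d-1$ in the denominator of the worst-case exponent. Moreover $2\tau/(d-1)=1+(2\nu+1)/(d-1)$. For fixed $\nu$ and large $d$, the exponent therefore approaches that of crude Monte Carlo, whose squared error is of order $1/n$.

For the Gaussian kernel the lower and upper bounds have the same form.

\begin{theorem}[Gaussian kernel]\label{thm:gauss}
Let Assumption~\ref{as:two} hold, and let $k$ be the Gaussian kernel.
\begin{enumerate}
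\item[(a)] For all large $n$, there is a finite admissible set on which $g_n\ge\exp(-8n^{1/d}\log n)$.
\item[(b)] There is a single admissible set, consisting of a convergent sequence and its limit, on which this inequality holds for infinitely many $n$.
\item[(c)] For all large $n$, every compact $\cX\subset\cB$ and every probability measure on $\cX$ satisfy $g_n\le\exp(-\frac16n^{1/d}\log n)$.
\end{enumerate}
On the sets in (a) and (b), SBQ has zero error after two steps.
\end{theorem}

It follows that no finer notion of conditioning can restore a geometric rate. Suppose $g_n\le\exp(-n/(r\kappa_n))g_0$ on the sets in part (b). Then, infinitely often, $\kappa_n\ge cn/\log n$ for Mat\'ern kernels and $\kappa_n\ge cn^{1-1/d}/\log n$ for the Gaussian kernel.

\medskip\noindent
\emph{Proof Outline.} WKH first selects the heavier atom. We offer it a near duplicate of the lighter atom, at distance $\delta$, which it prefers to the atom itself. The residual then has norm $O(\delta)$, while its value at the missed atom is only $O(\delta^2)$. A separate pool of candidates, which cannot remove the error, carries larger residuals. WKH must reduce the residual on this pool to $O(\delta^2)$ before it returns to the atom, and there it finds another near duplicate. The main task is to build pools on which this reduction needs more than $n$ points, \emph{whichever} points are chosen. We use a bounded number of concentric spheres for Mat\'ern kernels and a grid for the Gaussian kernel. The details are in Appendices~\ref{app:main} and~\ref{app:aux}.

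\section{Herding on a Full Ball}

The candidate sets above are irregular. Geometric convergence also fails on a convex set. Consider the radial kernel
\begin{equation}\label{eq:bessel}
k(x,y)=\int_\Sph\cos\big(\lambda\,\theta\cdot(x-y)\big)\,d\theta ,
\end{equation}
which belongs to the Bessel family studied by \citet{FLW}. For $d=3$ it is $\sin(\lambda|x-y|)/(\lambda|x-y|)$. It is real analytic and strictly positive definite, though not universal.

\begin{theorem}\label{thm:ball}
Let $d\ge3$ and $0<\lambda\le2^{-d}$, let $k$ be given by \eqref{eq:bessel}, and let $\cX$ be the closed unit ball. Let $\pi$ be any finitely atomic probability measure on $\{|x|\le1/2\}$ with at least two atoms. Under either \eqref{eq:wkh} or the one-sided rule, every sample after the first lies on $\Sph$, and for all large $n$,
\[
\exp\big(-Cn^{1/(d-1)}\log n\big)\le g_n\le\exp\big(-cn^{1/(d-1)}\log n\big).
\]
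\end{theorem}

\noindent
\emph{Proof Sketch.} Residuals solve the Helmholtz equation. Once they vanish at the first sample, they obey an exact maximum principle, which confines the algorithm to the boundary. There the target acts as a nonzero continuous density, which no $n$ boundary points integrate geometrically well. See Appendix~\ref{app:ball}.

\section{Conclusion}

Realizability alone does not give WKH a geometric rate. In the worst case over candidate sets, it saves at most one dimension in the Mat\'ern exponent and at most a constant factor in the Gaussian exponent. We have not determined the exact Mat\'ern exponent, which lies between $2\tau/d$ and $2\tau/(d-1)$. Our results also leave open the behavior of these two kernels on regular sets such as a cube, and under the one-sided rule.

\appendix
\section{Appendix}

\subsection{Proof of Theorems~\ref{thm:matern} and~\ref{thm:gauss}}\label{app:main}

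After a rigid motion, $\pi$ has mass $p>1/2$ at $b=|b|e_1$ and mass $1-p$ at the origin. Let $\ell$ be the Lipschitz constant of $\phi$. For $e=\pm e_1$ and $\delta>0$, put
\[
f_\delta=\frac{\phi(0)-\phi(\delta e)}{\delta},\qquad
\omega(\delta)=\sup_{|t|,|t'|\le\delta}\|\partial_1\phi(te_1)-\partial_1\phi(t'e_1)\| .
\]
Then $\|f_\delta\|\le\ell$, so every $Q_Sf_\delta$ is an $\ell^2$-Lipschitz function. Also $\|f_\delta+\partial_e\phi(te)\|\le\omega(\delta)$ for $|t|\le\delta$, and $\omega(\delta)\to0$ as $\delta\to0$.

Let $Y,K\subset\R^d\setminus\{0\}$ be finite, and write $Y_\delta=Y\cup\{\delta e\}$. We call $A=Y_\delta\cup K$ an \emph{$n$-trap} if
\begin{align}
&\|Q_Af_\delta\|>\omega(\delta),\tag{T1}\\
&\max_A|Q_Sf_\delta|>2\ell^2\delta\quad\text{for all }S\subset A\text{ with }|S|\le n.\tag{T2}
\end{align}
Its \emph{depth} is $\|Q_A\phi(0)\|^2=\delta^2\|Q_Af_\delta\|^2$. Fix $Y$, $e$ and an open ball $U$ whose closure misses $Y\cup\{0\}$. Lemmas~\ref{lem:matern} and~\ref{lem:gauss} below provide $n$-traps for all large $n$, with $K\subset U$ and with $\delta\to0$ as $n\to\infty$.

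\begin{proof}[Proof of parts (a) and (b)]
We build the candidate set from a sequence of traps and then follow the algorithm through it.

\emph{Monotonicity.} Let $A$ be a trap, let $\{b,\delta e\}\subset S\subset A$, and set $u=Q_Sf_\delta$. Then $\rho_S=(1-p)\delta u$. By (T1), $\|u\|>\omega(\delta)$, so for $|t|\le\delta$,
\begin{equation}\label{eq:mono}
\frac{d}{dt}u(te)=\langle u,\partial_e\phi(te)\rangle\le-\|u\|^2+\omega(\delta)\|u\|<0 .
\end{equation}
Since $u(\delta e)=0$, the function $t\mapsto\rho_S(te)$ is positive and strictly decreasing on $(-\delta,\delta)$. The same two properties hold near $t=0$ for
\[
\rho_{\{b\}}(te_1)=(1-p)\big(k(te_1,0)-k(0,b)k(te_1,b)\big),
\]
because its value at $0$ is positive and its derivative there is negative.

\emph{Construction.} Put $v_j=(-1)^je_1$, $z_0=b$ and $A_0=\{b\}$. We construct increasing finite sets $A_j$, points $z_j\in A_j$, and decreasing open balls $O_j\subset\cB$ centered at $0$. A \emph{stage-$j$ set} is any $S$ with $\{b,z_j\}\subset S\subset A_j$. We require that $O_j$ has radius at most $2^{-j}$, that $\overline{O_j}\cap A_j=\emptyset$, and that
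\begin{equation}\label{eq:inv}
t\mapsto\rho_S(tv_j)\text{ is positive and strictly decreasing on }\{t:tv_j\in O_j\}
\end{equation}
for every stage-$j$ set $S$. As $p>1/2$, we have $0<\mu(0)<\mu(b)$. So we can choose $O_0$ with these properties and with $|\mu|<\mu(b)$ on $O_0$.

Suppose stage $j$ is built. There are finitely many stage-$j$ sets. By \eqref{eq:inv}, a small open ball $U$ around a point $tv_j\in O_j$ with $t>0$ satisfies $\overline U\subset O_j\setminus\{0\}$ and
\begin{equation}\label{eq:U}
|\rho_S|<\rho_S(0)\text{ on }U\quad\text{for every stage-$j$ set }S.
\end{equation}
Take an $n_{j+1}$-trap $A_{j+1}$ with $Y=A_j$, $e=v_{j+1}$ and $K\subset U$. Denote its offset $\delta$ by $\delta_{j+1}$ and set $z_{j+1}=\delta_{j+1}v_{j+1}$. We choose $n_{j+1}>|A_j|$ so large that $z_{j+1}\in O_j$. Since $v_{j+1}=-v_j$, \eqref{eq:inv} gives $\rho_S(z_{j+1})>\rho_S(0)>0$ for every stage-$j$ set. We may therefore choose $O_{j+1}$ so small that, in addition to the requirements on its radius and closure,
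\begin{equation}\label{eq:O}
|\rho_S|<\rho_S(z_{j+1})\text{ on }O_{j+1}\quad\text{for every stage-$j$ set }S.
\end{equation}
Its radius is less than $\delta_{j+1}$, so \eqref{eq:mono} gives \eqref{eq:inv} at stage $j+1$.

Let $\cX=\{0\}\cup\bigcup_jA_j$. Since $\cX\setminus A_j\subset O_j$, this is a convergent sequence with its limit.

\emph{The trajectory.} The first sample is $b$. For a stage-$j$ set $S$, \eqref{eq:U} and \eqref{eq:O} show that $z_{j+1}$ is the unique maximizer of $|\rho_S|$ on $\cX\setminus A_j$, and the residual there is nonzero. Thus WKH next selects either a new point of $A_j$ or $z_{j+1}$. It follows that WKH passes through all stages in order, and enters stage $j\ge1$ after at most $|A_{j-1}|+1\le n_j$ steps.

Let $S$ be a stage-$j$ set with $j\ge1$ and $|S|\le n_j$. The function $Q_Sf_{\delta_j}$ vanishes at $z_j$, so its modulus at $z_{j+1}$ is at most $2\ell^2\delta_j$. By (T2), the next sample lies in $A_j$. Hence $S_{n_j}\subset A_j$, and
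\[
g_{n_j}\ge\|Q_{A_j}\mu\|^2=(1-p)^2\,\mathrm{depth}(A_j).
\]

Each $n_j$ may be any sufficiently large integer. For Theorem~\ref{thm:matern}(b), use Lemma~\ref{lem:matern} with exponents $\gamma_j\downarrow\tau/(d-1)$, and take $n_j$ so large that $g_{n_j}\ge n_j^{-2\gamma_j-1/j}$. For Theorem~\ref{thm:gauss}(b), use Lemma~\ref{lem:gauss}, and note that its parameter $m$ satisfies
\[
2(d+3)m\log m\le(5\sqrt2+o(1))\,n^{1/d}\log n,\qquad 5\sqrt2<8 .
\]
The first $n_1$ steps are unchanged if $\cX$ is replaced by $A_1\cup\{0\}$. Taking $n_1=n$, and $\gamma_1<\gamma$ in the Mat\'ern case, proves both parts (a).

Finally, $g(\{x\})=\|\mu\|^2-\mu(x)^2$, so SBQ also starts with $b$. Its second step reaches $g(\{b,0\})=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(c)]
Translate so that $\cB=\{|x|\le R\}$. Expand $e^{x\cdot y}$ in its power series and truncate at degree $D$. This places every $\phi(x)$, $x\in\cB$, within distance $w=R^{D+1}/\sqrt{(D+1)!}$ of a subspace of dimension $\binom{D+d}{d}$. The largest $D$ for which this dimension is at most $n/2$ satisfies $D\sim(d!\,n/2)^{1/d}$, and $(d!/2)^{1/d}\ge d/\mathrm e$. Thus $\log w\le-(\frac1{2\mathrm e}-o(1))n^{1/d}\log n$. Since $2\mathrm e<6$, Lemma~\ref{lem:upper} gives the claim.
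\end{proof}

\subsection{Auxiliary Lemmas}\label{app:aux}

In the first two lemmas, $Y$, $e$ and $U$ are fixed as above, and constants may depend on them.

\begin{lemma}\label{lem:matern}
Let $k$ be a Mat\'ern kernel with $\nu>1$, and let $\gamma>\tau/(d-1)$. For all large $n$ there is an $n$-trap with $\delta=n^{-\gamma}$, $K\subset U$ and depth at least $cn^{-2\gamma}$.
\end{lemma}

\begin{proof}
Let $U$ have center $x_0$ and radius $4R$. Fix an integer $q>\tau$, and fix $\eta>0$ with $2\eta(\tau+d-1)<\gamma-\tau/(d-1)$. Put
\[
L=\lceil n^\eta\rceil,\qquad s=n^{-1/(d-1)}L^{-2},\qquad r_j=R+js,\qquad \Sigma_j=x_0+r_j\Sph .
\]
For $y\in Y\cup\{0\}$, fix $\chi_y\in C_c^\infty$ equal to $1$ near $y$, with supports disjoint from each other and from $\overline U$.

\emph{Step 1: no pool removes the error.} The function $\psi(x)=(\delta-e\cdot x)\chi_0(x)$ has bounded norm, vanishes on $Y_\delta\cup\overline U$, and satisfies $\langle f_\delta,\psi\rangle=1$. Hence
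\begin{equation}\label{eq:floor}
\|Q_Af_\delta\|\ge c\quad\text{for every }A\subset Y_\delta\cup\overline U .
\end{equation}
This gives (T1) and the depth for any $K\subset U$. It remains to arrange (T2).

\emph{Step 2: choice of spheres.} Let $W_j=\Sigma_j\cup\dots\cup\Sigma_{j+q-1}$ and $B_j=Y_\delta\cup W_0\cup W_j$, and set $u_0=Q_{B_0}f_\delta$. We claim that for large $n$,
\begin{equation}\label{eq:annulus}
\sup\{|u_0(x)|:2R\le|x-x_0|\le 5R/2\}\ge c .
\end{equation}
Otherwise, along a subsequence, $u_0$ converges weakly to some $u_*$ that vanishes on this annulus. Let $Z=Y\cup\{0\}\cup\{|x-x_0|\le R\}$. A test function $\psi$ with compact support outside $Z$ vanishes on $B_0\cup\{0\}$ for large $n$, so $\langle u_*,\psi\rangle=0$. Thus $u_*$ is the convolution of $k(\cdot,0)$ with a distribution supported in the compact set $Z$. It is therefore real analytic on $\R^d\setminus Z$, which is connected because $d\ge2$. So $u_*$ vanishes there, and by continuity it vanishes near $0$. But $f_\delta\to-\partial_e\phi(0)$ in norm, and \eqref{eq:floor} gives
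\[
-\partial_eu_*(0)=\lim\langle u_0,f_\delta\rangle=\lim\|u_0\|^2>0 .
\]
This contradiction proves \eqref{eq:annulus}.

As $u_0$ is $\ell^2$-Lipschitz, there are an index $J\le3R/(2s)$ and a point $x\in\Sigma_J$ with $|u_0(x)|\ge c$. Since $B_0\subset B_J$,
\[
\|Q_{B_0}f_\delta\|^2-\|Q_{B_J}f_\delta\|^2=\|P_{B_J}u_0\|^2\ge u_0(x)^2\ge c .
\]
By telescoping, some $i<J$ has $\|Q_{B_i}f_\delta\|^2-\|Q_{B_{i+1}}f_\delta\|^2\ge cs$. Define
\[
K^*=W_0\cup W_i\cup\Sigma_{i+q},\qquad A^*=Y_\delta\cup K^*,\qquad h=P_{A^*}f_\delta,\qquad v=h-P_{B_i}f_\delta .
\]
The pool $K^*$ has at most $2q+1$ spheres, with radii in $[R,3R]$. Because $A^*$ contains both $B_i$ and $B_{i+1}$,
\begin{equation}\label{eq:v}
v=0\text{ on }B_i,\qquad\langle h,v\rangle=\|v\|^2\ge cs .
\end{equation}

\emph{Step 3: the optimal weights are nearly polynomials on each sphere.} Write $h=\sum_{y\in Y_\delta}c_y\phi(y)+h_1$ with $h_1$ in the range of $P_{K^*}$. Pairing with the functions $\chi_y$ gives $|c_y|\le C$. Fix $\chi\in C_c^\infty(U)$ equal to $1$ on $\{|x-x_0|\le3R\}$, and put
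\[
F=\chi\cdot\Big(f_\delta-\sum_yc_y\phi(y)\Big).
\]
Each derivative of $F$ is bounded uniformly in $n$, since $k$ is smooth off the diagonal. As $h=f_\delta$ on $K^*$, we have $h_1=P_{K^*}F$.

Expand $F$ in spherical harmonics about $x_0$, and let $F_L$ be the part of degree at most $L$. Components of different degrees are orthogonal in $\cH$, since the Fourier weight is radial. The angular Laplacian $\Delta_\Sph$ is a differential operator with polynomial coefficients, and acts on degree $l$ as multiplication by $-l(l+d-2)$. For every integer $M\ge1$, therefore,
\[
\zeta:=\|F-F_L\|\le L^{-2M}\|\Delta_\Sph^MF\|\le C_ML^{-2M}.
\]
So $\zeta$ decays faster than any power of $n$.

Let $V$ be the finite-dimensional space of functions $\sum_j\int\sigma_j(\theta)\phi(x_0+r_j\theta)\,d\theta$, where $j$ indexes the spheres of $K^*$ and each $\sigma_j$ is a spherical polynomial of degree at most $L$. By the Funk--Hecke formula, members of $V$ restrict to such polynomials on every sphere $\Sigma_j$. Consider $F_L$ minus its projection onto $V$. On each sphere of $K^*$, this function is a polynomial of degree at most $L$ that is $L^2$-orthogonal to all such polynomials. It thus vanishes on $K^*$, which shows that $P_{K^*}F_L\in V$. Let $\sigma_j$ be the densities of $P_{K^*}F_L$, and let $\Lambda=\max_j\|\sigma_j\|_\infty$. For all $\psi\in\cH$,
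\begin{equation}\label{eq:rep}
\Big|\langle h,\psi\rangle-\sum_{y\in Y_\delta}c_y\psi(y)-\sum_j\int\sigma_j(\theta)\psi(x_0+r_j\theta)\,d\theta\Big|\le\zeta\|\psi\| .
\end{equation}

\emph{Step 4: the weights are large.} Let $G(t,\theta)=\tilde\chi(t)v(x_0+t\theta)$, where $\tilde\chi\in C_c^\infty(0,\infty)$ equals $1$ on $[R,3R]$. Then $\int\|G(\cdot,\theta)\|_{H^\tau(\R)}^2d\theta\le C\|v\|^2$. This follows from the chain rule for integer orders and from interpolation for the others. Let $\Delta_s^q$ denote the $q$th forward difference in $t$ with step $s$. Fourier inversion and Cauchy--Schwarz give
\[
|\Delta_s^qG(t,\theta)|\le C\Big(\int_\R\frac{\min(1,|s\xi|)^{2q}}{|\xi|^{2\tau}}\,d\xi\Big)^{1/2}\|G(\cdot,\theta)\|_{H^\tau}\le Cs^{\tau-1/2}\|G(\cdot,\theta)\|_{H^\tau}.
\]
Since $v$ vanishes on $W_i$, we have $\Delta_s^qG(r_i,\theta)=v(x_0+r_{i+q}\theta)$. Now take $\psi=v$ in \eqref{eq:rep}. By \eqref{eq:v}, only the sphere $\Sigma_{i+q}$ contributes, and $\|v\|^2\le(C\Lambda s^{\tau-1/2}+\zeta)\|v\|$. As $\|v\|\ge c\sqrt s$,
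\begin{equation}\label{eq:Lambda}
\Lambda\ge cs^{1-\tau}\ge1 .
\end{equation}

\emph{Step 5: $n$ points cannot reproduce these weights.} Let $S\subset A^*$ with $|S|\le n$, and let $u=Q_Sf_\delta$. Choose $j$ with $\|\sigma_j\|_\infty=\Lambda$. By Bernstein's inequality on great circles, $\sigma_j$ has constant sign and modulus at least $\Lambda/2$ on a cap of angular radius $1/(2L)$. On $\Sigma_j$, the concentric cap of half that radius contains at least $c(sL)^{-(d-1)}=cnL^{d-1}\ge2n$ points that are $s$-separated. Among the open balls of radius $s/2$ around them, select $n$ that miss $S$. These balls meet neither $Y_\delta$ nor any other sphere of $K^*$, and they meet $\Sigma_j$ inside the larger cap.

In each selected ball place a rescaled copy of a fixed smooth nonnegative bump, equal to $1$ on the concentric ball of radius $s/4$. Let $\psi$ be their sum. Then $\|\psi\|\le C\sqrt n\,s^{d/2-\tau}$, again by interpolation from integer orders. By \eqref{eq:rep}, $|\langle h,\psi\rangle|\ge c\Lambda ns^{d-1}-\zeta\|\psi\|$. Since $\psi$ vanishes on $S$,
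\[
\|h-P_Sf_\delta\|\ge\frac{|\langle h,\psi\rangle|}{\|\psi\|}\ge c\Lambda\sqrt n\,s^{\tau+d/2-1}.
\]
On the other hand, $h-P_Sf_\delta=P_{A^*}u$, and $u$ is orthogonal to $P_Sf_\delta$. So \eqref{eq:rep} gives
\[
\|h-P_Sf_\delta\|^2=\langle h,u\rangle\le C\Lambda\max_{A^*}|u|+\zeta\ell .
\]
Combining these two estimates with \eqref{eq:Lambda}, we obtain
\[
\max_{A^*}|u|\ge c\Lambda ns^{2\tau+d-2}\ge cns^{\tau+d-1}=cn^{-\tau/(d-1)}L^{-2(\tau+d-1)} .
\]
By the choice of $\eta$, this exceeds $3\ell^2\delta$ for large $n$, uniformly in $S$. Finally, let $K\subset K^*$ be a finite $\delta$-net. Since $u$ is $\ell^2$-Lipschitz, (T2) holds for $A=Y_\delta\cup K$.
\end{proof}

The next lemma uses a theorem of \citet{Erd}: for fixed $d$ and $q$ and all large $m$, every subset of $\{1,\dots,m\}^d$ with at least $m^d/2$ elements contains a product $I_1\times\dots\times I_d$ with $|I_1|=\dots=|I_d|=q$.

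\begin{lemma}\label{lem:gauss}
Let $k$ be the Gaussian kernel, and let $m=\lceil(2n)^{1/d}\rceil$. For all large $n$ there is an $n$-trap with $\delta=m^{-(d+1)m}$, $K\subset U$ and depth at least $m^{-2(d+3)m}$.
\end{lemma}

\begin{proof}
Choose a cube $\prod_l[a_l,a_l+R]\subset U$ that misses all coordinate hyperplanes. Put $s=R/m$, $T_l=\{a_l+js:0\le j<m\}$ and $K=T_1\times\dots\times T_d$. Let $E_l$ be the set of nonzero $l$th coordinates of points of $Y_\delta$, and let $q=|Y|+2$, so that $|E_l|<q$. Given sets $Z_l$ with $E_l\subset Z_l\subset E_l\cup T_l$, define
\[
\psi(x)=\prod_{l=1}^d\Big[\exp\big(-(x_l-a_l)^2/2\big)\prod_{z\in Z_l}\big(\exp(s(x_l-z))-1\big)\Big].
\]
This function vanishes whenever some coordinate $x_l$ lies in $Z_l$. In particular it vanishes on $Y_\delta$. Expand the inner products and use the identity
\[
\exp\big(-(t-a)^2/2+jst\big)=\exp\big(jsa+(js)^2/2\big)\exp\big(-(t-a-js)^2/2\big).
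\]
We obtain a finite expansion $\psi=\sum_x\beta_x\phi(x)$ with $\sum_x|\beta_x|\le C^m$. If $|Z_l|<m$ for every $l$, all its centers lie in $K$. Apart from the single element $\pm\delta$ of $Z_1$, the elements of the sets $Z_l$ are bounded away from zero. Hence
\begin{equation}\label{eq:psi}
|\langle f_\delta,\psi\rangle|=|\psi(0)|/\delta\ge(c/m)^{|Z_1|+\dots+|Z_d|}.
\end{equation}

First take $Z_1=E_1\cup T_1$, and $Z_l=E_l$ for $l>1$. Then $\psi$ vanishes on $A=Y_\delta\cup K$, so
\[
\|Q_Af_\delta\|\ge C^{-m}(c/m)^{m+dq}\ge m^{-2m}
\]
for large $m$. This gives the depth. It also gives (T1), because $\omega(\delta)\le C\delta$ and $d\ge2$.

Next let $S\subset A$ with $|S|\le n$. Then $|K\setminus S|\ge m^d/2$, so $K\setminus S$ contains a product $I_1\times\dots\times I_d$ of $q$-element sets. Take $Z_l=E_l\cup(T_l\setminus I_l)$, which has fewer than $m$ elements. Each point of $S\cap K$ has a coordinate in some $T_l\setminus I_l$, so $\psi$ vanishes on $S$. With $u=Q_Sf_\delta$, \eqref{eq:psi} yields
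\[
(c/m)^{dm}\le|\langle u,\psi\rangle|=\Big|\sum_{x\in K}\beta_xu(x)\Big|\le C^m\max_K|u| .
\]
For large $m$ this implies $\max_K|u|>2\ell^2m^{-(d+1)m}$, which is (T2).
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\pi$ be a probability measure on $\cX$. Suppose every $\phi(x)$, $x\in\cX$, lies within distance $w\le1$ of one subspace of dimension $N\le n/2$. Then $g_n\le w$, under either \eqref{eq:wkh} or the one-sided rule.
\end{lemma}

\begin{proof}
We follow \citet{LS}. Assume $g_n>0$, and let $t_i=\|Q_{S_i}\phi(x_{i+1})\|^2$. Under both rules $|\rho_{S_i}(x_{i+1})|\ge\int\rho_{S_i}d\pi=g_i$. Hence $g_{i+1}\le g_i-g_i^2/t_i$, and so $1/g_{i+1}\ge1/g_i+1/t_i$. The product $t_0\cdots t_{n-1}$ is the determinant of the kernel matrix $\mathbf K$ of $S_n$. Summing over $i$ and using the AM--GM inequality gives $g_n\le(\det\mathbf K)^{1/n}/n$. All eigenvalues of $\mathbf K$ are at most $n$, and all but the $N$ largest are at most $nw^2$. Thus $\det\mathbf K\le n^nw^n$.
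\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

We first record the structure of $\cH$. Let $Y_{lm}$, $1\le m\le N_l$, be real orthonormal spherical harmonics of degree $l$. Put $j_l(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{l+d/2-1}(t)$, where $J$ is the Bessel function of the first kind. Its alternating power series gives
\begin{equation}\label{eq:jl}
\frac12\cdot\frac{\Gamma(d/2)(t/2)^l}{\Gamma(l+d/2)}\le j_l(t)\le\frac{\Gamma(d/2)(t/2)^l}{\Gamma(l+d/2)},\qquad0\le t\le1 .
\end{equation}
By the plane wave expansion, $k(x,y)=j_0(\lambda|x-y|)$, and the functions $e_{lm}(x)=j_l(\lambda|x|)Y_{lm}(x/|x|)$ form an orthonormal basis of $\cH$. For $|a|\le1/2$, define
\[
p_a(\theta)=\sum_{l,m}\frac{e_{lm}(a)Y_{lm}(\theta)}{j_l(\lambda)} .
\]
By \eqref{eq:jl} and the addition formula, the series converges uniformly, and $|p_a|\le2\sum_l2^{-l}N_l=3\cdot2^{d-1}\le2^{d+1}$. Checking on the basis shows that
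\begin{equation}\label{eq:poisson}
f(a)=\int_\Sph p_af\,d\theta\qquad(f\in\cH).
\end{equation}

Features of distinct points $y_j$ are linearly independent. Indeed, $\sum c_j\phi(y_j)=0$ implies that $\sum c_j\exp(\mathrm i\lambda\theta\cdot y_j)=0$ on $\Sph$. Choose a plane on which the $y_j$ have distinct projections, and write its unit circle as $\theta=(\cos t,\sin t)$. The identity extends to complex $t$. For generic $\operatorname{Re}t$, the terms grow at distinct rates as $\operatorname{Im}t\to\infty$, so all $c_j$ vanish.

\begin{lemma}\label{lem:max}
Let $u$ be a finite combination of features that vanishes at a point $a$ with $|a|\le1/2$. If $M=\max_\cX u>0$, then $u(x)<M$ for $|x|<1$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=j_0(\lambda|x|)/j_0(\lambda)$. On $[0,\lambda]$ we have $0\le-j_0'(t)\le t/d$ and $j_0\ge1/2$. Thus $1\le\Phi(x)\le1+\lambda^2(1-|x|^2)/d$ on $\cX$. The function $v=M\Phi-u$ lies in $\cH$ and is nonnegative on $\cX$. It is superharmonic there, because $\Delta v=-\lambda^2v$. The classical Poisson kernel and \eqref{eq:poisson} give
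\[
v(x)\ge2^{-d}(1-|x|^2)\int_\Sph v\,d\theta,\qquad M\le v(a)\le2^{d+1}\int_\Sph v\,d\theta .
\]
Therefore $u(x)\le M+M(1-|x|^2)\big(\lambda^2/d-2^{-2d-1}\big)$. The last factor is negative, since $\lambda\le2^{-d}$ and $d\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
By \eqref{eq:bessel}, $\mu$ is positive and strictly concave on $\cX$, so the first sample $x_1$ is unique. Projection onto $\{|x|\le1/2\}$ moves any outside point closer to every atom, and $j_0$ is strictly decreasing on $[0,2\lambda]$. Hence $|x_1|\le1/2$.

Suppose $x_2,\dots,x_n\in\Sph$. Then some atom is unselected, so $g_n>0$ by linear independence, and $\max_\cX\rho_{S_n}\ge g_n>0$. Lemma~\ref{lem:max}, applied with $a=x_1$ to $\rho_{S_n}$ or its negative, gives $x_{n+1}\in\Sph$ under either rule. By induction, all samples after the first lie on $\Sph$.

\emph{Lower bound.} Let $w_1$ be the weight of $x_1$ after $n$ steps, and put $\sigma=\int p_a\,d\pi(a)-w_1p_{x_1}$. If $f\in\cH$ vanishes at $x_2,\dots,x_n$, then \eqref{eq:poisson} gives
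\begin{equation}\label{eq:test}
\langle\rho_{S_n},f\rangle=\int_\Sph\sigma f\,d\theta .
\end{equation}
As $w_1$ varies, $\sigma$ ranges over a fixed line in $C(\Sph)$. This line misses $0$, since $\sigma=0$ would imply $\mu=w_1\phi(x_1)$. Thus $\|\sigma\|_\infty\ge c$. The functions $\sigma/\|\sigma\|_\infty$ lie in a fixed two-dimensional space, so they are equicontinuous. Hence there is a constant $\alpha\in(0,\pi/4)$ such that $\sigma$ has one sign and modulus at least $\|\sigma\|_\infty/2$ on some cap of angular radius $4\alpha$. Call its center $\theta_0$.

By dimension counting, there is a spherical polynomial $T$ of degree at most $D=\lceil Cn^{1/(d-1)}\rceil$ that vanishes at $x_2,\dots,x_n$ and has $\|T\|_\infty=1$. We use the trigonometric Remez inequality: the maximum modulus of a trigonometric polynomial of degree at most $D$ is at most $C_\alpha^D$ times its maximum modulus on $[-\alpha,\alpha]$. Apply it on a great circle through $\theta_0$ and a maximizer of $|T|$. It gives a point within angle $\alpha$ of $\theta_0$ at which $|T|\ge C_\alpha^{-D}$. By Bernstein's inequality $T$ is $D$-Lipschitz in angle. So the integral of $T^2$ over the cap of radius $2\alpha$ around $\theta_0$ is at least $C_1^{-D}$, for a constant $C_1$.

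For an integer $N$, let $F(\theta)=T(\theta)^2\big((1+\theta\cdot\theta_0)/2\big)^{ND}$. Since $F\ge0$,
\[
\Big|\int_\Sph\sigma F\,d\theta\Big|\ge\|\sigma\|_\infty\Big(\tfrac12C_1^{-D}(\cos\alpha)^{2ND}-(\cos2\alpha)^{2ND}\Big)\ge C^{-D},
\]
provided $N$ is a sufficiently large constant. The polynomial $F$ has degree at most $(N+2)D$ and is bounded by $1$. Replacing each $Y_{lm}$ in its expansion by $e_{lm}/j_l(\lambda)$ extends it to some $f\in\cH$. By \eqref{eq:jl}, $\|f\|\le\exp(CD\log D)$. Now \eqref{eq:test} gives $g_n\ge\exp(-CD\log D)$, as required.

\emph{Upper bound.} The span of the $e_{lm}$ with $l\le D'$ has dimension at most $C(D')^{d-1}$. By \eqref{eq:jl}, its squared distance from any $\phi(x)$, $x\in\cX$, is
\[
\sum_{l>D'}N_l\,j_l(\lambda|x|)^2\le\exp(-cD'\log D')
\]
for large $D'$. Apply Lemma~\ref{lem:upper} with $D'=\lfloor cn^{1/(d-1)}\rfloor$.
\end{proof}

\end{document}
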